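# Which Information Can Be Elicited Stably Without Verification?

Claude

*Autonomous unpublished manuscript*

When reports cannot be checked, each participant is scored against the others, so a small shared error in reporting can persist or grow. We ask which information a mechanism can elicit in such a way that best-response reasoning corrects these errors. For smooth information structures satisfying regularity conditions, and for any number of players, we give an exact answer. There are only two obstructions. No mechanism stably elicits information that is moved by a *continuous symmetry* of the prior. With two players, no mechanism stably elicits a *Gaussian factor* of the signals. Everything else is stably elicited, in strict equilibrium, by a generalization of output agreement. For two players with real-valued signals this is a dichotomy. If the signals are jointly normal up to relabeling, nothing can be stably elicited. Otherwise everything can. A single mechanism that does not know the prior attains the same boundary.

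**Key Words and Phrases:** Information elicitation, peer prediction, output agreement, best-response dynamics, mechanism design

## 1. INTRODUCTION

Two graders read an essay, and each is paid by comparing her report with the other's. Suppose their impressions are standard normal with correlation $\rho\in(0,1)$. Peer prediction makes honest grading a strict equilibrium [Miller et al. 2005].

Now suppose the first grader suspects that the second inflates his impression by a small amount $c$. Her belief about his report is then exactly what she would believe in equilibrium had her own impression been higher by $c/\rho$. So it is optimal for her to inflate by $c/\rho$, then for him to inflate by $c/\rho^2$, and so on. This argument never mentions the payment rule.

Waggoner and Chen [2013] call such reasoning *player inference*. They ask what can be elicited without verification and show that output agreement elicits common knowledge. They also show that inference converges to the common-knowledge answer when the query is a mean, and can converge to a wrong answer for a median or mode. Even in the good case, inference erases all private information. This raises the question of whether the fault lies with output agreement or with the setting. Over all mechanisms, which information can survive player inference?

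**This paper.** We answer this question. The grading example might suggest that continuous signals are always unstable, but it turns out to be one of only two exceptions. The other is a continuous symmetry, as when players observe a uniformly random direction and could all rotate their reports together.

In every other case, a mechanism can lead players to correct one another. It asks for predictions of the others' reports, predictions about those predictions, and so on for finitely many layers. Honest reports then lie on a surface in the report space. A change in a player's own signal reweights her belief along that surface. A reporting error by the others usually moves her belief off it, so she can be paid to subtract the error. The main work is to show that an error which stays undetectable through enough layers must come from a symmetry or a Gaussian factor.

**Contributions.** The main result, Theorem 2.4, characterizes the stably elicitable queries. Its proof has three parts: impossibility results for arbitrary mechanisms (Section 3), a classification of undetectable errors (Section 4), and a mechanism that removes all other errors at a geometric rate (Section 5). The mechanism tolerates approximate best responses and a slightly wrong prior. We also show that the designer's knowledge of the prior does not affect the characterization.

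### 1.1. Related Work

Most work in this setting asks whether a truthful equilibrium exists [Miller et al. 2005; Prelec 2004; Radanovic and Faltings 2014]. For strict equilibrium the governing condition is stochastic relevance [Zhang and Chen 2014]. Every structure in our characterization satisfies it. Kong and Schoenebeck [2018] prove impossibility results by relabeling signals, and our Theorem 3.1 is a continuous form of that idea.

Dynamics have mainly been studied one mechanism at a time. Waggoner and Chen [2013] treat output agreement using the iterated expectations of Samet [1998]. Shnayder et al. [2016] compare mechanisms under replicator dynamics. Feng et al. [2022] prove that a family of learning rules converges in correlated agreement with binary signals.

The closest work is that of Frongillo et al. [2025], who study threshold strategies for real-valued signals in several mechanisms. They show that the informative threshold of output agreement is unstable under Gaussian signals. Other mechanisms can have stable thresholds but offer limited control over their location. Those results restrict players to threshold rules, used alike on every task. We allow all strategies and characterize what all mechanisms can do.

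Some ingredients have precedents elsewhere. Healy and Mathevet [2012] add message dimensions to stabilize allocation mechanisms. Palley and Soll [2019] remove shared error by comparing reports with predictions of reports. The exceptional role of the normal law recalls the Darmois–Skitovich theorem [Darmois 1953], which we do not use. Having players announce what is commonly known is a standard device [Maskin 1999].

## 2. A MODEL OF STABLE ELICITATION WITHOUT VERIFICATION

There are $n\ge2$ players. Player $i$ observes a signal $s_i$ in a smooth manifold $S_i$ without boundary, such as $\mathbb R^d$, a circle, or a finite set. The common prior is $\mu$, with marginals $\pi_i$. For $s\in S_i$, let $P_s$ be $i$'s belief on $S_{-i}$, and write $(Pg)(s)=\int g\,dP_s$. Player indices are read modulo $n$.

**Mechanisms and strategies.** A mechanism has metric report spaces $A_i$, bounded payments $h_i(a_1,\dots,a_n)$, and an outcome function $o=(o_1,\dots,o_n)$ of the reports. A strategy $\sigma_i$ is a measurable function, with separable range, of $s_i$ and private randomness. Strategies are at distance $\mathbb E\min\{1,\operatorname{dist}(\sigma_i,\sigma_i')\}$. A best response is optimal at almost every signal. An equilibrium is strict if each signal has a unique optimal report.

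A *query* $q=(q_1,\dots,q_n)$ specifies the answer $q_i(s_i)$ wanted from each player. Each $q_i$ maps into a separable metric space and is measurable and continuous almost everywhere. Examples are a threshold grade and the signal itself.

*Definition 2.1.* In an *inference sequence* $\sigma^0,\sigma^1,\dots$, the profile $\sigma^t$ arises from $\sigma^{t-1}$ by replacing player $t$'s strategy with a best response. A mechanism *stably elicits* $q$ if it has an equilibrium $\sigma$ such that $o(\sigma^t)\to q$ in probability along every inference sequence starting sufficiently close to $\sigma$.

The constant sequence shows that $o(\sigma)=q$ almost surely. A nearby start allows small errors at all signals and arbitrary errors on a set of small probability. The definition is local because uninformative equilibria almost always exist [Waggoner and Chen 2013, Section 3.1].

*Definition 2.2.* The information structure is *regular* if the following hold.

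(1) We have $d\mu=e^{\ell}\,d\pi_1\cdots d\pi_n$, where $\ell$ is smooth, each $\pi_i$ has a smooth positive density, and $P_s=e^{\ell(s,\cdot)}\prod_{j\ne i}\pi_j$ has mass one for every $s\in S_i$.

(2) Each operator $P:L^2(\mu_{-i})\to L^2(\pi_i)$ is compact.

(3) One of the following holds.

- (a) There are two players, $S_1=S_2=\mathbb R$, and $\partial^2\ell/\partial s_1\partial s_2>0$.
- (b) For each $i$ there is a relatively compact open $U\subseteq S_{-i}$ such that $s\mapsto \ell(s,\cdot)|_U$ is injective with injective derivative. Moreover, $P_s(K)\to0$ for each compact $K$ as $s$ leaves all compact subsets of $S_i$.

Condition (2) holds when the $\chi^2$-information between $s_i$ and $s_{-i}$ is finite. Condition (a) is a strict monotone likelihood ratio property. Condition (b) says that signals are stochastically relevant and that extreme signals predict extreme signals. Its second half is vacuous on compact spaces. For example, two observations of a binary state with independent normal noise are regular. So are nondegenerate jointly normal signals for which each map $s_i\mapsto\mathbb E[s_{-i}\mid s_i]$ is injective.

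Regular structures have trivial common knowledge, so every nonconstant query asks for more than common knowledge.

*Definition 2.3.* A *continuous symmetry* consists of a smooth flow $(\varphi_i^\theta)_{\theta\in\mathbb R}$ on each $S_i$ such that $\varphi^\theta=(\varphi^\theta_1,\dots,\varphi^\theta_n)$ preserves $\mu$ for every $\theta$.

For $n=2$, a *Gaussian factor* is a pair of diffeomorphisms $S_i\cong\mathbb R\times S_i'$, written $s_i=(\xi_i,s_i')$, such that $(\xi_1,\xi_2)$ is standard bivariate normal with correlation $\rho\in(0,1)$ and is independent of $(s_1',s_2')$.

**THEOREM 2.4.** *In a regular information structure, some mechanism stably elicits $q$ if and only if both of the following hold.*

*(i) For every continuous symmetry and every $\theta$, $q\circ\varphi^\theta=q$ almost surely.*

*(ii) If $n=2$, then for every Gaussian factor, each $q_i$ is almost surely a function of $s_i'$.*

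*In that case the mechanism can be chosen with compact finite-dimensional report spaces, smooth payments and a strict equilibrium.*

**COROLLARY 2.5.** *Let the structure be regular with $S_i=\mathbb R$ for all $i$. If $n=2$ and smooth monotone relabelings make the signals jointly normal, only constant queries are stably elicitable. In every other case, the signals themselves are stably elicitable.*

PROOF. A flow on $\mathbb R$ consists of increasing maps. If it preserves $\pi_i$, it preserves a strictly increasing distribution function and is therefore trivial. In a Gaussian factor of real signals, each $S_i'$ is a point. □

## 3. IMPOSSIBILITY RESULTS

This section proves necessity in Theorem 2.4, without using regularity.

We use one fact twice. Let $\varphi^\theta$ be a symmetry or a translation of a Gaussian coordinate. Then $\sigma\circ\varphi^\theta\to\sigma$ in probability as $\theta\to0$, for every profile $\sigma$. Indeed, by Lusin's theorem $\sigma$ is uniformly continuous on a compact set of probability close to one, and the law of $\varphi^\theta(s)$ tends to $\mu$ in total variation.

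**THEOREM 3.1.** *Every stably elicitable query satisfies (i).*

PROOF. Let $\sigma$ be the equilibrium in Definition 2.1. Payments depend only on reports and $\varphi^\theta$ preserves $\mu$, so $\sigma\circ\varphi^\theta$ is also an equilibrium. Its outcome is $q\circ\varphi^\theta$. For small $\theta$, stability applied to the constant sequence at this equilibrium gives $q\circ\varphi^\theta=q$. Composing small steps gives all $\theta$. □

**THEOREM 3.2.** *Every stably elicitable query satisfies (ii).*

PROOF. Write $\sigma_i^{[c]}(\xi,s')=\sigma_i(\xi+c,s')$. The law of $(\xi_{-i}+c,s'_{-i})$ given $s_i=(\xi,s')$ equals the law of $s_{-i}$ given $s_i=(\xi+c/\rho,s')$. Hence $\sigma_i^{[c/\rho]}$ is a best response to $\sigma_{-i}^{[c]}$.

So there is an inference sequence from $(\sigma_1,\sigma_2^{[c]})$ in which the player $i$ who moves at time $t$ uses the shift $c\rho^{-t}$. Shifts preserve null sets, so the outcome $o_i$ at that time is almost surely $q_i(\xi_i+c\rho^{-t},s_i')$. By stability, this tends to $q_i$ in probability for every $c$ in some interval $[0,c_0]$.

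Let $\kappa$ be a bounded continuous function of $q_i$, and put
$$\kappa_t(\xi,s')=\frac1{c_0}\int_0^{c_0}\kappa(\xi+c\rho^{-t},s')\,dc .$$
By dominated convergence, $\kappa_t\to\kappa$ in $L^1$ along the times when $i$ moves. But
$$|\kappa_t(\xi,s')-\kappa_t(\tilde\xi,s')|\le 2\|\kappa\|_\infty|\xi-\tilde\xi|\,\rho^t/c_0 .$$
Passing to an almost surely convergent subsequence shows that $\kappa$ does not depend on $\xi$. Countably many bounded continuous functions separate the possible answers, so the same holds for $q_i$. □

## 4. FORMALIZING DRIFT

In both obstructions, a small relabeling of the others' signals looks to a player exactly like a change in her own signal. We now classify the ways this can continue from one step to the next. First we need finitely many predictions that identify a signal. Appendix A gives the proof.

**LEMMA 4.1.** *In a regular structure there are smooth compactly supported maps $f_i:S_{-i}\to\mathbb R^N$ such that each $r_i=Pf_i$ is a smooth embedding of $S_i$.*

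A smooth vector field $v$ on $S_j$ acts on functions by differentiation in $s_j$. Fields belonging to different players commute. Write $\operatorname{div}v$ for the divergence with respect to $\pi_j$.

A tangent vector $\tau$ at $s\in S_i$ *answers* the fields $v_{-i}=(v_j)_{j\ne i}$ if
$$\tau(Pg)=P\Big(\sum_{j\ne i}v_jg\Big)(s)\qquad\text{for all }g\in C_c^\infty(S_{-i}).\tag{1}$$
Taking $g=f_i$ shows that an answer is unique when it exists. Answers therefore depend linearly on $v_{-i}$. Integrating by parts, a field $v_i$ answers $v_{-i}$ at every point exactly when
$$v_i\ell+\sum_{j\ne i}(\operatorname{div}v_j+v_j\ell)=0.\tag{2}$$
Let $\mathfrak g$ be the vector space of tuples $(v_1,\dots,v_n)$ in which each field answers the others.

**LEMMA 4.2.** *In a regular structure:*

*(1) If $v$ is a field on $S_i$ and $v\ell$ depends only on $s_i$, then $v=0$.*

*(2) Suppose $v_i$ answers $v_{-i}$. In case (b) of Definition 2.2, $v_i$ is complete, meaning that its flow exists for all time. In case (a), $v_{-i}$ is complete.*

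*(3) Each element of $\mathfrak g$ generates a continuous symmetry, and $P(g\circ\varphi^\theta)=(Pg)\circ\varphi^\theta$.*

PROOF. (1) Along an integral curve of $v$, the belief $P_s$ changes only by a scalar factor. Its mass is one, so it is constant. Thus $r_i$ is constant along the curve, and $v=0$.

(2) By equation (2) and the Jacobian formula, the local flows satisfy
$$P_{\varphi_i^\theta s}(\varphi^\theta_{-i}B)=P_s(B)\tag{3}$$
whenever they are defined at $s$ and on $B$.

In case (b), suppose an integral curve of $v_i$ escapes in finite time. Reversing all fields if necessary, assume it does so forward in time. Choose a compact $B$ with nonempty interior on which $\varphi_{-i}^\theta$ exists for $0\le\theta\le\theta_0$. Start the curve at a point $s$ whose escape time is below $\theta_0$. By (3), every later belief on the curve gives mass at least $P_s(B)>0$ to the compact set $\bigcup_{0\le\theta\le\theta_0}\varphi_{-i}^\theta B$. This contradicts (b).

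In case (a), suppose an integral curve of $v_{-i}$ escapes in finite time. After reversing time or reflecting both signals, it escapes forward to $+\infty$. For small $\theta>0$, the map $\varphi_{-i}^\theta$ carries its domain, an interval $I$ bounded above, onto an interval $I'$ unbounded above. By (3), $I'\neq\mathbb R$. So some curve escapes backward to $-\infty$, and $v_{-i}>0$ near $-\infty$. Hence $I$ is unbounded below. By (a), $P_s(I)$ is strictly decreasing in $s$, while $P_{\varphi_i^\theta s}(I')$ is strictly increasing. This contradicts (3).

(3) All the fields are complete by part (2), and (3) gives the stated identity. So the image of $\mu$ under $\varphi^\theta$ induces the same beliefs as $\mu$. Its density relative to $\mu$ is then a function of $s_i$ alone for every $i$, and hence equals one. □

*Definition 4.3.* A *drift* of length $T$ is a sequence of smooth fields $v_1,\dots,v_T$, with $v_t$ on $S_t$, such that $v_t$ answers the preceding $n-1$ fields whenever $n\le t\le T$.

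Put $T_0=3n+2\dim S_1$.

**THEOREM 4.4.** *Let the structure be regular. Suppose $n\ge3$, or $n=2$ and there is no Gaussian factor. Then every drift of length $T\ge T_0$ has $(v_{n+1},\dots,v_{2n})\in\mathfrak g$.*

PROOF. Put $\beta_t=\operatorname{div}v_t$ and $\delta_t=v_t-v_{t-n}$. Subtracting consecutive instances of (2) gives
$$\delta_t\ell=\beta_{t-n}-\beta_{t-1}\qquad(n<t\le T).\tag{4}$$
By linearity, $\delta_t$ answers the preceding $n-1$ differences when $t\ge2n$.

*Three or more players.* Fix $2n\le t<T$. The right side of (4) involves only players $t$ and $t-1$, so $\delta_{t+1}\delta_t\ell=0$. Commuting the two fields and using (4) at $t+1$ gives $\delta_t\beta_t=0$.

The divergence of $\delta_t$ with respect to $\mu$ is
$$Z=\operatorname{div}\delta_t+\delta_t\ell=\beta_t-\beta_{t-1},$$
so $\delta_tZ=0$. The field $\delta_t$ is complete by Lemma 4.2, and its time-$\theta$ flow has Jacobian $e^{\theta Z}$ with respect to $\mu$. Thus $\mathbb Ee^{Z}=\mathbb Ee^{-Z}=1$, which forces $Z=0$.

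Since $\beta_t$ and $\beta_{t-1}$ depend on different signals, both are constant. Now (4) and Lemma 4.2(1) give $\delta_t=0$. The drift conditions for $t=2n,\dots,3n-1$ then say that $(v_{n+1},\dots,v_{2n})\in\mathfrak g$.

*Two players.* If $\delta_3=0$, then $v_3=v_1$ and $v_4=v_2$, and we are done. Suppose $\delta_3\ne0$. We construct a Gaussian factor in three steps.

*Step 1: a finite-dimensional space closed under answering.* Call a function *additive* if it is a function of $s_1$ plus a function of $s_2$. By (4), each $\delta_t\ell$ is additive.

The fields $X$ on $S_1$ with $X\ell$ additive form a space of dimension at most $d=\dim S_1$. Indeed, if $X$ vanishes at one point, the $s_2$-summand of $X\ell$ is constant, so $X=0$ by Lemma 4.2(1). Hence $\delta_3,\delta_5,\dots,\delta_{2d+3}$ are linearly dependent.

Let $\delta_{2j+1}$ be the first of these to lie in the span $W_1$ of the earlier ones, and let $W_2=\operatorname{span}(\delta_4,\delta_6,\dots,\delta_{2j})$. The map $\Sigma$ that sends a field to its answer takes $W_1$ into $W_2$ and $W_2$ into $W_1$. It is injective, since $\Sigma X=0$ gives $X\ell=-\operatorname{div}X$ and hence $X=0$. So it is a bijection of $W=W_1\oplus W_2$. By Lemma 4.2(2), all fields in $W_1$ and $W_2$ are complete.

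*Step 2: $\Sigma$ is self-adjoint.* Let $X,X'\in W_1$ and $Y\in W_2$. By additivity, $XY\ell$ depends only on $s_1$ and $YX\ell$ only on $s_2$. They are equal, so both are constant. Applying $Y$ to equation (2) for $X$ and $\Sigma X$, and then arguing symmetrically, gives
$$-Y(\Sigma X)\ell=XY\ell=-X(\Sigma Y)\ell.\tag{5}$$
Since $\Sigma$ is onto, $\langle X,X'\rangle:=-XX'\ell$ is a constant. This form is symmetric: $[X,X']\ell$ is constant, so $[X,X']=0$ by Lemma 4.2(1).

The form is also positive definite. Along the flow of $X$, the function $\ell$ changes by $\theta X\ell-\theta^2\langle X,X\rangle/2$. Beliefs have mass one, so taking $\theta=\pm1$ gives
$$\mathbb E[\cosh(X\ell)\mid s_1]=e^{\langle X,X\rangle/2}.$$
Hence $\langle X,X\rangle>0$ unless $X\ell=0$, that is, unless $X=0$.

Define the form on $W_2$ in the same way, and make $W_1$ and $W_2$ orthogonal. Then (5) says that $\Sigma$ is self-adjoint. It therefore has a real eigenvector. This gives nonzero $X\in W_1$ and $Y\in W_2$, and a real $\lambda\neq0$, with
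$$\Sigma X=\lambda Y,\qquad \Sigma Y=\lambda X,\qquad c:=XY\ell=\lambda\langle Y,Y\rangle\ne0 .$$

*Step 3: the factor.* Write $X\ell=\alpha_1(s_1)+c\,\xi_2(s_2)$ and $Y\ell=c\,\xi_1(s_1)+\alpha_2(s_2)$. Then $X\xi_1=Y\xi_2=1$. Equation (2) reads
$$\operatorname{div}X+X\ell=-\lambda Y\ell,\qquad \operatorname{div}Y+Y\ell=-\lambda X\ell.\tag{6}$$
Separating variables shows that $c\,\xi_i+\lambda\alpha_i$ is constant for $i=1,2$. So $X\ell$ and $Y\ell$ are affine functions of $(\xi_1,\xi_2)$.

The complete flows of $X$ and $Y$ identify $S_i$ with $\mathbb R\times S_i'$, where $S_i'=\{\xi_i=0\}$, and turn $X,Y$ into $\partial/\partial\xi_1,\partial/\partial\xi_2$. The left sides of (6) are then the derivatives in $\xi_1$ and $\xi_2$ of the log density of $\mu$. The log density is therefore a quadratic polynomial in $(\xi_1,\xi_2)$ plus a function of $(s_1',s_2')$. The quadratic part is negative definite by integrability, and its mixed coefficient is $c\ne0$. Affine changes of $\xi_1$ and $\xi_2$ now give a Gaussian factor, a contradiction. □

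## 5. TRANSLATED AGREEMENT MECHANISMS

*Definition 5.1.* In a *translated agreement mechanism*, each $A_i$ is a closed Euclidean ball. The designer announces smooth maps $\Psi_i:A_{-i}\to A_i$ and pays $h_i=-|a_i-\Psi_i(a_{-i})|^2$.

The unique best response is the conditional mean of $\Psi_i(a_{-i})$. With two players and identity maps, this is the output agreement mechanism that Waggoner and Chen use for the mean.

We now prove sufficiency in Theorem 2.4. If $n=2$, first split off Gaussian factors one at a time until none remains. This terminates because the dimension drops. Each remainder is regular. In case (a) it is a pair of points. In case (b), project $U$ and restrict $P$ to functions of the remaining coordinates.

Section 5.1 works on the final remainder, which for $n\ge3$ is the whole structure. Theorem 4.4 therefore applies there. We also need an extension lemma, proved in Appendix A.

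**LEMMA 5.2.** *Let $w$ be a smooth embedding of a manifold into Euclidean space. Let $g$ be a smooth map and $M$ a smooth matrix field on the manifold, both compactly supported, with $M\,Dw=Dg$. Then some smooth compactly supported $\Phi$ has $\Phi\circ w=g$ and $D\Phi\circ w=M$. For every such $g$, a suitable $M$ exists.*

### 5.1. Correcting errors

A *relay* has input layers $y_t\in L^2(\pi_t;\mathbb R^N)$ for $2-n\le t\le0$. Let $H$ be the Hilbert space of such inputs. The relay computes finitely many further layers
$$y_t=P\big[\Phi_t(y_{t-n+1},\dots,y_{t-1})\big],\qquad t=1,2,\dots$$
Thus $y_t$ is a vector-valued function of player $t$'s signal. Each $\Phi_t$ is smooth and is bounded together with its first two derivatives.

The *baseline* $u_t$ is the value of layer $t$ on the input $r=(r_2,\dots,r_n)$. Put $w_t=(u_{t-n+1},\dots,u_{t-1})$, a function on $S_{-t}$. We require $\Phi_t\circ w_t$ and $D\Phi_t\circ w_t$ to have compact support. The *variation* in direction $e\in H$ is
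$$\dot u_t[e]=e_t\quad(t\le0),\qquad \dot u_t[e]=P\big[D\Phi_t(w_t)\,\dot w_t[e]\big]\quad(t\ge1).$$
By the support condition, $u_t$ and $\dot u_t[e]$ are smooth for $t\ge1$. Also, $e\mapsto\dot u_t[e](s)$ is then a bounded linear map that varies norm-continuously with $s$.

Relays can be truncated, padded with zero layers, and run in parallel on the same input. Lemma 5.2 gives a *plain relay*, of any length, with $\Phi_t\circ w_t=f_t$ and hence $u_t=r_t$. Write $\dot r_t[e]$ for its variations.

**The harmless directions.** For $v\in\mathfrak g$, let $vr=(v_2r_2,\dots,v_nr_n)$. By (1), this is bounded and so lies in $H$. The map $v\mapsto vr$ is injective, because each $r_i$ is an immersion and $v_1$ is determined by the other fields. Let $V$ be its image. Induction using (1) shows that in every relay
$$\dot u_t[vr]=v_tu_t.\tag{7}$$
The operator $Re=(\dot r_{n+2}[e],\dots,\dot r_{2n}[e])$ on $H$ is compact, and by (7) it is the identity on $V$. So $V$ is finite-dimensional. Let $Q$ be $R$ followed by orthogonal projection onto $V$. Then $Q$ is a bounded projection onto $V$.

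Say that a tangent vector $\tau$ at $s\in S_t$ *mimics $e$ at layer $t$* if $\dot u_t[e](s)=\tau u_t$ in every relay. In that case, no prediction at layer $t$ distinguishes the error $e$ from a change $\tau$ in the player's signal.

**LEMMA 5.3.** *If $t>T_0$, $Qe=0$, and $\tau$ mimics $e$ at layer $t$, then $\tau=0$.*

PROOF. We first show that mimicry passes to earlier layers. Suppose that $\tau$, based at $s$, mimics $e$ at some layer $t\ge n$. Take any relay of length $t-1$ and run it in parallel with the plain relay. Then $w_t$ is an embedding. For any $g$ and $M$ as in Lemma 5.2, we may append the resulting $\Phi$ as layer $t$. Mimicry gives
$$P\big[M\,\dot w_t[e]\big](s)=\tau(Pg).\tag{8}$$

Let $\nu$ be the component of $\dot w_t[e]$ normal to the image of $w_t$. Take $g=0$ and $M=\chi\nu^{\mathsf T}$, where $\chi\ge0$ is any test function. Then $P[\chi|\nu|^2](s)=0$. Since $P_s$ has a positive density, $\nu=0$ everywhere.

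Hence for each $k=t-n+1,\dots,t-1$ there is a smooth field $v_k$ with $\dot u_k[e]=v_ku_k$. The plain coordinates give $v_kr_k=\dot r_k[e]$, so $v_k$ depends only on $e$ and $k$. The relay was arbitrary, so $v_k$ mimics $e$ at layer $k$ at every point. For general $g$, equation (8) now says that $\tau$ answers these fields.

Applying this repeatedly from layer $t>T_0$ produces a drift $v_1,\dots,v_{t-1}$. By Theorem 4.4, $v=(v_{n+1},\dots,v_{2n})$ lies in $\mathfrak g$. Then $Re=vr$, so $vr=Qe=0$ and $v=0$. By uniqueness of answers, all later fields vanish, and so does $\tau$. □

By duality, an error that cannot be mimicked can be subtracted. Fix a Riemannian metric on each $S_i$.

**LEMMA 5.4.** *Let $t>T_0$, let $K\subseteq S_t$ be compact, and let $\eta>0$. There is a relay in which $u_t$ is an embedding, together with a smooth field $J$ of linear maps into the tangent spaces of $S_t$, such that on $K$*
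$$J\,Du_t=\mathrm{Id},\qquad |J\,\dot u_t[e]|\le\eta\|e\|\quad\text{for all }e\in\ker Q.$$

PROOF. Fix $s\in K$. As we range over relays with a scalar layer $t$, the pairs
$$\big(Du_t(s),\ e\mapsto\dot u_t[e](s)\big)$$
form a linear subspace of $T_s^*S_t\times(\ker Q)^*$. If $(\tau,e)$ annihilates this subspace, then $\tau$ mimics $-e$, so $\tau=0$ by Lemma 5.3. By the Hahn–Banach theorem, the closure of the subspace contains $T_s^*S_t\times\{0\}$.

Approximate a basis of $T_s^*S_t$ in this way and run the resulting relays in parallel. Then $Du_t(s)$ is invertible, and $J=(Du_t)^{-1}$ satisfies the required bound at $s$ with $\eta/2$. By continuity, it satisfies the bound with $\eta$ near $s$.

Cover $K$ by finitely many such neighborhoods. Run their relays in parallel with the plain relay, which makes $u_t$ an embedding. Combine the local fields $J$, each reading its own block of coordinates, with a partition of unity. Both required properties are preserved by convex combinations. □

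**PROPOSITION 5.5.** *Let $m\ge T_0+2n$ be a multiple of $n$, and let $\eta>0$. There is a relay of length $m$ whose last $n-1$ layers contain output blocks that define a map $F:H\to H$ with $F(r)=r$. Its variation $F'$ satisfies $\|F'-Q\|\le\eta$.*

PROOF. Fix $t$ among the last $n-1$ layers. For each $k=t-n+1,\dots,t-1$, apply Lemma 5.4 with tolerance $\eta'$ and with $K$ the projection of $\operatorname{supp}f_t$ to $S_k$. Run these relays in parallel. Append layer $t$ using Lemma 5.2 with
$$g=f_t,\qquad M=Df_t\cdot\operatorname{diag}(J_{t-n+1},\dots,J_{t-1}).$$
This layer has baseline $r_t$. For $e\in\ker Q$, its variation is at most $C\eta'\|e\|$ everywhere, where $C$ depends only on $f_t$ and $n$.

Run these $n-1$ relays in parallel to obtain $F$. By (7), $F'Q=Q$. Hence $F'-Q=F'(\mathrm{Id}-Q)$, whose norm is at most $\eta$ when $\eta'$ is small. □

### 5.2. Convergence of player inference

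PROOF OF THEOREM 2.4. Necessity was shown in Section 3. Suppose $q$ satisfies (i) and (ii).

*Restoring the Gaussian coordinates.* Apply the relay of Proposition 5.5 to inputs that may depend on the entire signal. Its baselines are unchanged. If Gaussian factors were removed, its variation becomes $\mathcal N^m\otimes F'$, where $\mathcal N$ is the conditional expectation operator of those factors.

The Hermite expansion gives $\|\mathcal N^m-\mathbb E\|\le\rho^m$, where $\rho<1$ is the largest of their correlations. The new variation is therefore within $\eta+\rho^m\|Q\|$ of $\mathbb E\otimes Q$, which again has range $V$. Choose $m$ and $\eta$ to make this at most $1/4$. Keeping the names $F$, $F'$ and $Q$ for the extended objects, we have $\|F'-Q\|\le1/4$ in every case.

*The variation is a Fréchet derivative.* For one layer, the remainder $\Phi(w+e)-\Phi(w)-D\Phi(w)e$ is pointwise at most $C\min\{|e|,|e|^2\}$. After division by $\|e\|$, it is bounded in $L^2$ and tends to zero in $L^1$ as $\|e\|\to0$. So it tends to zero weakly in $L^2$. Since $P$ is compact, its image under $P$ tends to zero in norm. The chain rule then gives
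$$F(r+e)=r+F'e+o(\|e\|).$$

*Contraction.* Let $G$ be the group generated by the flows of $\mathfrak g$, acting trivially on the removed coordinates. Put
$$\Delta(y)=\inf_{\psi\in G}\|y-r\circ\psi\|.$$
Write $Qe=vr$, so that $\|v\|=O(\|e\|)$ in the finite-dimensional space $\mathfrak g$. Applying (1) twice bounds $v_iv_ir_i$ uniformly by $O(\|v\|^2)$. The time-one flow $\psi$ of $v$ therefore satisfies $r\circ\psi=r+Qe+O(\|e\|^2)$. It follows that $\Delta(F(r+e))\le\|e\|/2$ for small $e$.

By Lemma 4.2(3), composition with an element of $G$ is an isometry that commutes with every relay. So for some $\varepsilon_0>0$,
$$\Delta(F(y))\le\tfrac12\Delta(y)\qquad\text{whenever }\Delta(y)<\varepsilon_0.\tag{9}$$

*The mechanism.* Run the plain relay in parallel, so that every layer has a block with baseline $r_t$. Player $i$ reports a vector $b_t$ for each layer $t\in\{1,\dots,m\}$ with $t\equiv i\pmod n$. For $t\le0$, let $b_t$ denote the output block of $b_{m+t}$. Pay player $i$
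$$h_i=-\sum_{t\equiv i}\big|b_t-\Phi_t(b_{t-n+1},\dots,b_{t-1})\big|^2 .$$
The arguments of each $\Phi_t$ are reported by other players. With sufficiently large balls as report spaces, this is a translated agreement mechanism. Since $F(r)=r$, the baselines $b_t=u_t$ form a strict equilibrium.

*Inference.* Let $b_t^k$ be the function that the player moving at time $k\equiv t$ uses in slot $t$. For $k\ge n$ and $t\ge1$, her best response is
$$b_t^k=P\big[\Phi_t(b_{t-n+1}^{k-n+1},\dots,b_{t-1}^{k-1})\big].$$
So for each positive multiple $j$ of $n$, the functions $b_t^{j+t}$ are the layers of the relay on the input $y^j=(b_t^{j+t})_{t\le0}$. In particular, $y^{j+m}=F(y^j)$.

Reports are bounded and best responses are Lipschitz in $L^2$. If $\sigma^0$ is close enough to the equilibrium, then $y^n,y^{2n},\dots,y^m$ are all within $\varepsilon_0$ of $r$. By (9), $\Delta(y^j)=O(2^{-j/m})$. Hence each $b_t^k$ is within $O(2^{-k/m})$ in $L^2$ of $u_t\circ\psi$ for some $\psi\in G$, which may depend on $k$ and $t$.

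*The outcome.* By (ii) and Fubini's theorem, $q_i$ is almost surely an almost everywhere continuous function $q_i'$ of the remaining coordinates. Let $p_i$ be a continuous left inverse of $r_i$ on a tubular neighborhood of its image, extended by a constant elsewhere. Define $o_i$ by applying $q_i'\circ p_i$ to a fixed block of $i$'s report that has baseline $r_i$.

At time $k$, this block approaches $r_i\circ\psi_k$ for suitable $\psi_k\in G$. Therefore $o_i(\sigma^k)\circ\psi_k^{-1}\to q_i$ in probability. Each $\psi_k$ preserves $\mu$ and, by (i), preserves $q_i$. So $o_i(\sigma^k)\to q_i$ in probability. □

### 5.3. Imperfect players and an uninformed designer

**PROPOSITION 5.6.** *In the mechanism above, suppose the move at time $k$ is within $\gamma_k$ in $L^2$ of the exact best response. If the initial error and $\sup_k\gamma_k$ are small enough, then*
$$\limsup_j\Delta(y^j)\le C\limsup_k\gamma_k .$$
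*If also $\gamma_k\to0$, the outcome converges to $q$ in probability.*

PROOF. Form $y^j$ from the exact best responses to the actual play. Each layer is Lipschitz, so $y^{j+m}$ differs from $F(y^j)$ by at most a constant times the largest $\gamma_k$ with $j-n<k\le j+m$. Combine this with (9) and iterate. The outcome is handled as before. □

With $\gamma_k=O(\gamma)$, this covers players who forgo $\gamma^2$ in expected payment and reports rounded to a grid of width $\gamma$. It also covers players who reason from a prior within total variation distance $\gamma^2$ of $\mu$.

The mechanism depends on the prior. But the prior is common knowledge among the players, so output agreement can elicit it.

**THEOREM 5.7.** *Fix the signal spaces and $q$. A single mechanism stably elicits $q$ under every regular prior for which $q$ is stably elicitable at all.*

PROOF. Each player names a translated agreement mechanism, including its outcome function, and submits a report for it. Rescale the payments of each named mechanism to $[0,1]$. If all names agree, use that outcome function and pay $1+h_i$. Otherwise pay zero and return a fixed outcome. Reports with different names are at distance one, and other distances are truncated at one.

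Given the prior, let everyone name the mechanism of Section 5.2 and play its equilibrium. Consider inference from a nearby start. At time $k$, let $z(s_{-i})\in[0,1]$ be the probability that some opponent of the mover gives a different name, and let $\zeta=\mathbb Ez$.

Where $Pz<1/3$, the intended name earns more than $2/3$ and any other name earns less. So the mover gives a different name with probability at most $9\|Pz\|^2$. As $\zeta\to0$, the function $z/\sqrt\zeta$ is bounded in $L^2$ and tends to zero weakly. By compactness, $\|Pz\|^2=o(\zeta)$. The probability of a different name therefore stays small and decays geometrically.

Replace each report that carries a different name by the zero vector. Where $Pz<1/3$, the mover reports the conditional mean of $\Psi_i$ given that all names agree. This is within $O(Pz)$ of her best response in the named mechanism. So Proposition 5.6 applies with $\gamma_k=O(\sqrt\zeta)\to0$. □

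## 6. COMPARISON OF INFORMATION STRUCTURES

In every regular structure, the full signals are revealed in some strict equilibrium: use Lemma 5.2 to choose $\Psi_i$ with $\Psi_i\circ r_{-i}=f_i$. Equilibrium analysis therefore treats all rows of Table I alike. Stability separates them.

**Table I. What can be stably elicited in regular structures**

| Signals | Players | Obstruction | Stably elicitable |
|---|---|---|---|
| Finite | $\ge2$ | none | everything |
| Real, not jointly normal under any relabeling | $2$ | none | everything |
| Jointly normal | $2$ | Gaussian factors | constants |
| Real, normal or not | $\ge3$ | none | everything |
| Angles with a rotation-invariant prior | $\ge2$ | symmetry | constants |

Three limitations should be noted. First, the mechanism uses the order in which players reason, and for $n\ge3$ this matters. If equicorrelated normal players all revise simultaneously, a common shift $c$ still becomes $c/\rho$. Second, the construction gives no bound on the dimension of reports or the radius of stability, and Theorem 5.7 uses an infinite-dimensional report space. Third, sufficiency is proved only for regular structures.

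## 7. CONCLUSIONS

Without verification, a report gets its meaning only from how the other players use it. Player inference can nevertheless restore that meaning after a disturbance, and it can do so for private information as well as common knowledge. In regular structures, it fails exactly when the query is moved by a continuous symmetry or, with two players, depends on a Gaussian factor. The two-player normal model, a natural first example of continuous signals, is therefore the only regular real-valued model in which no mechanism succeeds. A natural next question is how fast the radius of stability must shrink as a prior approaches that model.

## A. EMBEDDING AND EXTENSION

Both proofs adapt standard arguments: Whitney's dimension count and the tubular neighborhood theorem [Hirsch 1976].

PROOF OF LEMMA 4.1. In case (a), let $f_i=(f^-,f^+)$ consist of two nonnegative nonzero bump functions, with the support of $f^-$ strictly to the left of that of $f^+$. The derivative of $\log(Pf^+/Pf^-)$ is an average of $\partial\ell/\partial s_i$ over the right support minus an average over the left support. By (a) it is positive, so $Pf_i$ is an embedding.

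In case (b), let $d=\dim S_i$. Let $\mathcal C$ be the disjoint union of the manifold of pairs $s\ne s'$ and the manifold of nonzero tangent vectors $\tau$. It has dimension $2d$. For a test function $f$, define $z_f$ on $\mathcal C$ by $Pf(s)-Pf(s')$ and $\tau(Pf)$, respectively.

Consider the Fréchet space of smooth maps $f:S_{-i}\to\mathbb R^{2d+1}$ supported in $\overline U$, and fix a compact $K\subseteq\mathcal C$. The maps $f$ for which $z_f$ has no zero on $K$ form an open set.

This set is also dense. By (b) and compactness, there is a finite vector $g$ of test functions supported in $U$ such that $z_g$ has no zero near $K$. Let $L$ range over matrices and $c$ over that neighborhood. Then $(L,c)\mapsto z_f(c)+Lz_g(c)$ is a submersion, so its zero set has codimension $2d+1$. This exceeds $\dim\mathcal C$, so the zero set projects to a null set of matrices. Hence $f+Lg$ works for arbitrarily small $L$.

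By Baire's theorem, some $f$ works on all of $\mathcal C$, so $Pf$ is an injective immersion. Append a nonnegative nonzero test function as one more coordinate. Then $Pf$ never vanishes, and by (b) it tends to zero at infinity. So it is proper as a map into $\mathbb R^N\setminus\{0\}$, and hence is an embedding. Padding with zeros gives all players the same $N$. □

PROOF OF LEMMA 5.2. On a tubular neighborhood of the image of $w$, there is a smooth map $p$ to the manifold with $p\circ w=\mathrm{id}$. Let $\chi$ be a smooth cutoff, compactly supported in that neighborhood, that equals one near $w(\operatorname{supp}g\cup\operatorname{supp}M)$. Put
$$\Phi(a)=\chi(a)\Big[g(p(a))+M(p(a))\big(a-w(p(a))\big)\Big].$$
Then $\Phi\circ w=g$. On the image of $w$, we have $D\Phi=Dg\,Dp+M(\mathrm{Id}-Dw\,Dp)=M$. For the last claim, take $M$ to be $Dg$ times any smooth left inverse of $Dw$. □
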